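\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Near-optimal and parameter-free gradient minimization methods\\ for saddle point problems with unknown splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
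Optimal methods for convex--concave problems must be told in which directions to descend and in which to ascend. We show that this information is worth only logarithmic factors when at least one side is strongly curved. Let $f$ be $L$-smooth, convex along an unknown subspace and concave along its orthogonal complement. To find a point with gradient norm at most $\eps$, the following numbers of gradient evaluations suffice in every dimension.
a) If both sides have modulus $\mu>0$, a randomized method needs $\cO(1)(\sqrt{Ll}/\mu)\log(2l/\mu)\log(2\|\nabla f(x_0)\|/\eps)$ evaluations in expectation, where $l\in[\mu,L]$ is a lower curvature constant. Up to the factor $\log(2l/\mu)$, this is the optimal rate of Krylov methods on indefinite quadratics.
b) If the moduli are $\mu_+$ and $\mu_-$, the count is $L/\sqrt{\mu_+\mu_-}$ up to logarithmic factors. This matches the lower bound for methods that know the subspaces. A corresponding bound holds when one modulus is zero.
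c) If both moduli are zero, a deterministic method needs $\cO(1)(LD/\eps)^6$ evaluations, where $D$ is the distance to a stationary point. We do not expect this exponent to be optimal.
The bound in a) holds whenever some unknown matrix of norm at most one makes $\nabla f$ strongly monotone. Up to an additive term independent of $\eps$, it is attained with no problem parameter as input.
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be $L$-smooth, that is, let $\nabla f$ be $L$-Lipschitz in the Euclidean norm. We want a point $\hat x$ with
\begin{equation}\label{eq:problem}
\|\nabla f(\hat x)\|\le\eps,
\end{equation}
and we can access $f$ only by evaluating $\nabla f$. We call $f$ \emph{$(\mu_+,\mu_-)$-convex--concave} if there is an orthogonal decomposition $\R^n=E_+\oplus E_-$ such that $f$ is $\mu_+$-strongly convex on every translate of $E_+$ and $\mu_-$-strongly concave on every translate of $E_-$. Here $0\le\mu_\pm\le L$. We call the decomposition the \emph{splitting}. It need not be aligned with the coordinates, and the algorithm knows nothing about it, not even the dimensions of $E_\pm$. Three cases will be treated: (a) equal positive moduli, (b) unequal moduli, one of which may vanish, and (c) two vanishing moduli.

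Lan, Ouyang and Zhang \cite{LOZ} studied the number of gradient evaluations that \eqref{eq:problem} requires, together with the input that an algorithm must be given. Their methods need neither the curvature constants nor the convexity status of $f$, because the gradient norm reveals whether a guess was good. One input remains: the stationary point is to be approached by descent. The criterion \eqref{eq:problem} makes no reference to descent or ascent. It is therefore natural to ask what it costs to withhold this last input.

We first recall what is known when the splitting is given. Let $\Pi_\pm$ be the orthogonal projections onto $E_\pm$, and let $J=\Pi_+-\Pi_-$. The operator $J\nabla f$ is strongly monotone with modulus $\mu=\min\{\mu_+,\mu_-\}$, so the extragradient method converges linearly, with $\cO(L/\mu)$ evaluations per constant factor \cite{Korpelevich,Tseng}. For unequal moduli the optimal coefficient is $L/\sqrt{\mu_+\mu_-}$ \cite{LJJ,KG,ZHZ}. For vanishing moduli the optimal complexity of \eqref{eq:problem} is $\Theta(LD/\eps)$ \cite{YR}. All these methods apply $J$ at every step.

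There are natural problems in which $J$ is not available. Suppose that $f(x)=\frac12\ip{Ax}{x}+r(x)$, where $A$ is symmetric with no eigenvalue in $(-\gamma,\gamma)$ and $r$ is $(\gamma-\mu)$-smooth. Then $f$ is $(\mu,\mu)$-convex--concave, but $J$ is the matrix sign of $A$. This form covers nonresonant semilinear equations. It also covers min--max problems that are nonconvex--nonconcave in their given variables but have a dominant bilinear coupling.

Without the splitting, the picture is complete only for quadratics. There MINRES \cite{PS} attains the coefficient $L/\mu$ and never separates the positive eigenspace from the negative one. For other functions one can descend on $\|\nabla f\|^2$, as in Hamiltonian gradient descent \cite{ALW}. This uses a Lipschitz Hessian and squares the condition number. Momentum removes the square in bilinear games \cite{ASMLG}. In general, however, $\|\nabla f\|^2$ is nonconvex, and the Polyak--{\L}ojasiewicz inequality that it satisfies does not by itself permit acceleration \cite{YFL}.

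The work closest to ours is that of Su, Zhang and Zhao \cite{SZZ1,SZZ2}. They consider uniformly nondegenerate functions, whose curvature is bounded away from zero but may have either sign. For this class, which is wider than case (a), they prove global and dimension-free linear convergence without a prescribed splitting. Unknown orthogonal decompositions also appear in \cite{KMSSVY}, for sums of noninteracting convex functions. To our knowledge, no method that lacks the splitting has been shown to come near the coefficient $L/\mu$ in case (a), and no dimension-free bound is known in case (c).

Our contributions are as follows.

First, we extend the rate of MINRES to nonquadratic functions, at the cost of one logarithm. We need only assume that some unknown matrix $P$, not necessarily symmetric, satisfies
\begin{equation}\label{eq:P}
\|P\|\le1,\qquad \ip{\nabla f(p)-\nabla f(q)}{P(p-q)}\ge\mu\|p-q\|^2\quad\text{for all }p,q\in\R^n,
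\end{equation}
where $\mu>0$. Case (a) corresponds to $P=J$. Let $l\in[\mu,L]$ be a \emph{lower curvature constant}, meaning that $f+\frac l2\|\cdot\|^2$ is convex. One can always take $l=L$. Our multiscale momentum method halves the gradient norm in
\begin{equation}\label{eq:B}
\cO(1)\,B,\qquad B:=\frac{\sqrt{Ll}}{\mu}\log\frac{2l}{\mu},
\end{equation}
expected evaluations. The factor $\sqrt{Ll}/\mu$ is necessary for linear-span methods. For strongly convex $f$ we may take $l=\mu$, and \eqref{eq:B} becomes the optimal bound $\cO(1)\sqrt{L/\mu}$ of \cite{LOZ}.

Second, we make the method parameter-free. It needs no function values and none of $L$, $l$, $\mu$ and $P$.

Third, we obtain the coefficient $L/\sqrt{\mu_+\mu_-}$ for unequal moduli, up to logarithms. The key is an envelope of $f$ that is convex and can be evaluated without the splitting.

Fourth, we show that case (c) has polynomial, dimension-free complexity. Here we fall short of the rate with known splitting: our exponent is $6$ rather than $1$.

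Several of our tools are borrowed. The gap function of Section~\ref{sec:gap} is a difference of Moreau envelopes, in the spirit of D-gap functions \cite{YTF} and of \cite{SunSun}. Exponentially distributed step lengths come from \cite{Even,ZC}, several momentum buffers with different damping from \cite{AggMo}, and unbiased proximal points from \cite{RG,ACJJS}. Adding a small cross term to an energy is standard in hypocoercivity \cite{Villani}. Section~\ref{sec:cc} uses the weights of discrete fractional integration \cite{Lubich} and a frequency-domain argument of the kind used in \cite{MR}. The main new idea is to damp the momentum and the residual together, on all dyadic time scales. Lemma~\ref{lem:corr} shows that the energy lost in this way controls their correlation through \emph{every} matrix $P$ at once.

\subsection{Organization of the paper}
Section~\ref{sec:sc} contains the multiscale momentum method, its analysis and the lower bound. Section~\ref{sec:pf} removes the problem parameters. Sections~\ref{sec:unequal} and~\ref{sec:cc} treat cases (b) and (c), and Section~\ref{sec:end} lists what remains open. Throughout, $\cO(1)$ is a universal constant, $x_0$ is the initial point, and $g_0:=\|\nabla f(x_0)\|>\eps$. Numerical constants are not optimized.

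\section{Minimizing gradient for strongly convex--concave problems}\label{sec:sc}

In this section $f$ is $L$-smooth, satisfies \eqref{eq:P}, and has lower curvature constant $l\in[\mu,L]$. The method works with $f/l$. Until Theorem~\ref{thm:main} we therefore assume that $l=1$, so that $\mu\le1\le L$.

\subsection{A gap function}\label{sec:gap}

The function $\|\nabla f\|^2$ need not be differentiable, so we use a smooth substitute. For a center $x$, a tilt $y$ and $c\in\{1,2\}$, let
\[
F_c(p;x,y):=f(p)-\ip{y}{p}+c\|p-x\|^2 .
\]
Both functions are $1$-strongly convex and $(L+4)$-smooth in $p$. Let $p$ minimize $F_2$, let $q$ minimize $F_1$, and define
\[
\Psi(x,y):=F_2(p;x,y)-F_1(q;x,y),\qquad u:=p-q,\qquad w:=\nabla f(p)-\nabla f(q).
\]
The optimality conditions are $\nabla f(p)=y+4(x-p)$ and $\nabla f(q)=y+2(x-q)$. They give
\begin{equation}\label{eq:linear}
w=2x-4p+2q,\qquad x-p=\tfrac12w+u,\qquad x-q=\tfrac12w+2u .
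\end{equation}

\begin{lemma}\label{lem:gap}
The function $\Psi$ has a Lipschitz gradient, given by $\nabla_x\Psi=w$ and $\nabla_y\Psi=-u$. For all $a,b\in\R^n$,
\begin{gather}
\Psi(x+a,y+b)\le\Psi(x,y)+\ip{w}{a}-\ip{u}{b}+5\|a\|^2+\|b\|^2,\label{eq:smooth}\\
\|x-p\|^2\le\Psi(x,y)\le\min\big\{\|\nabla f(x)-y\|^2,\ \tfrac12\|w\|^2+8\|u\|^2\big\}.\label{eq:sandwich}
\end{gather}
\end{lemma}
\begin{proof}
Let $h_c$ be the convex conjugate of $f+c\|\cdot\|^2$. It is convex and $1$-smooth. Moreover,
\[
\Psi(x,y)=\|x\|^2-h_2(4x+y)+h_1(2x+y),\qquad \nabla h_2(4x+y)=p,\qquad \nabla h_1(2x+y)=q .
\]
This gives the gradient. By convexity of $h_2$ and smoothness of $h_1$, the remainder of the linearization is at most $\|a\|^2+\frac12\|2a+b\|^2\le5\|a\|^2+\|b\|^2$.

By optimality of $q$ and of $p$,
\[
\|x-p\|^2=F_2(p)-F_1(p)\le\Psi(x,y)\le F_2(q)-F_1(q)=\|x-q\|^2 .
\]
Strong convexity gives $\|x-q\|\le\|\nabla F_1(x)\|=\|\nabla f(x)-y\|$. The last bound follows from \eqref{eq:linear}.
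\end{proof}

Condition \eqref{eq:P} says that the two partial gradients of $\Psi$ are correlated:
\begin{equation}\label{eq:corr}
\ip{w}{Pu}\ge\mu\|u\|^2 .
\end{equation}
The analysis uses \eqref{eq:P} only through this inequality.

\subsection{A multiscale momentum method}

The points $p$ and $q$ are computed by a subroutine with the following property.

\begin{assumption}\label{ass:A}
For every $1$-strongly convex and $(L+4)$-smooth function $F$ with minimizer $p^*$, the point $p^+=\cA(F,p^0)$ satisfies
\begin{equation}\label{eq:A}
\|p^+-p^*\|\le\|\nabla F(p^+)\|\le\tfrac14\|p^0-p^*\| .
\end{equation}
On any input, $\cA$ stops after $\cO(1)\sqrt L$ gradient evaluations.
\end{assumption}

The first inequality in \eqref{eq:A} is strong convexity. The second is provided by accumulative regularization \cite[Theorem~2.1]{LOZ}. For a convex $M$-smooth function, a starting point within distance $D$ of a minimizer, and $\eps\le MD$, that method reaches gradient norm $\eps$ in $\cO(1)\sqrt{MD/\eps}$ evaluations. Its parameters depend only on $M$ and on the ratio $\eps/D$, which we set to $1/4$.

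We need unbiased estimates of $p$ and $q$. The procedure $\textsc{Prox}(F,p^0)$ draws a fresh integer $I\ge1$ with $\Pr(I=i)=2^{-i}$. It computes $p^i=\cA(F,p^{i-1})$ for $i=1,\dots,5+I$ and returns
\[
p^5+2^I\big(p^{5+I}-p^{4+I}\big).
\]
Its expected cost is $\cO(1)\sqrt L$.

Fix an integer $m\ge1$ with $2^{-m}\le\mu$, and set
\begin{equation}\label{eq:param}
\eta=\frac1{20},\qquad \theta_j=2^{-j-1}\ \ (0\le j\le m),\qquad \lambda_0=\frac12,\qquad \lambda_j=\frac1{2m}\ \ (1\le j\le m).
\end{equation}
Sums over $j$ run from $0$ to $m$. Note that $\sum_j\lambda_j=1$.

\begin{algorithm}[ht]
\caption{The multiscale momentum (MSM) method}\label{alg:msm}
\begin{algorithmic}
\Function{$\hat x=$ MSM}{$f,x_0,L,l,m,N$}
\State Replace $f$ by $f/l$ and $L$ by $L/l$. Set $x=x_0$ and $y_j=v_j=0$ for all $j$.
\For{$N$ iterations}
\State Draw $\tau$ from the exponential distribution with mean $1$.
\State Set $y=\sum_j\lambda_jy_j$ and $z=x-\tau\eta\sum_j\lambda_jv_j$.
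\State Set $\hat p=\textsc{Prox}(F_2(\cdot\,;z,y),\,z-y_0)$ and $\hat q=\textsc{Prox}(F_1(\cdot\,;z,y),\,z-2y_0)$.
\State Set $\hat u=\hat p-\hat q$ and $\hat w=2z-4\hat p+2\hat q$.
\State Update $x\leftarrow z-\eta\hat w$.
\State Update $y_j\leftarrow(1-\theta_j)y_j+\theta_j\hat u$ and $v_j\leftarrow(1-\theta_j)(v_j+\hat w)$ for all $j$.
\EndFor
\State \Return $\hat x=\cA\big(F_2(\cdot\,;x,\sum_j\lambda_jy_j),\,x\big)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

Three features of Algorithm~\ref{alg:msm} deserve comment. First, $v_j$ is a momentum buffer with memory $1/\theta_j$, and $y_j$ averages the residual $u$ over the same time. Second, the averages $y_j$ are fed back as a tilt. As a result, any fluctuation of $u$ dissipates energy. Third, the random step length makes the gradient at $z$ account exactly, in expectation, for the change of $\Psi$ along the step. This takes the place of convexity, which $\Psi$ lacks.

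\subsection{Convergence analysis}

The proof has two parts. We first show that an energy decreases, without using \eqref{eq:P}. We then show that the correlation \eqref{eq:corr} cannot persist unless this decrease is fast.

Consider one iteration. A superscript $+$ marks values at its end, and $\E$ denotes expectation given the state $(x,(y_j),(v_j))$ at its start. The vectors $p,q,u,w$ are those of Section~\ref{sec:gap} at the point $(z,y)$. They are Lipschitz functions of $\tau$, so they have finite second moments. Put $s_j:=v_j+\hat w$ and $e_j:=\hat u-y_j$. Define the energy and the dissipation by
\begin{align*}
\cE&:=\Psi(x,y)+\sum_j\frac{\lambda_j}{2}\big(\|y_j\|^2+\eta\|v_j\|^2\big),\\
\cD&:=\|\hat w\|^2+\sum_j\lambda_j\theta_j\big(\|e_j\|^2+\|s_j\|^2\big).
\end{align*}
The warm starts in Algorithm~\ref{alg:msm} make the estimation error small compared with $\cD$.

\begin{lemma}\label{lem:noise}
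Given $\tau$, the vectors $\hat u$ and $\hat w$ have means $u$ and $w$. Moreover,
\[
\nu^2:=\E\big[\|\hat w-w\|^2+\|\hat u-u\|^2\big]\le\tfrac1{160}\E\cD .
\]
\end{lemma}
\begin{proof}
Condition on $\tau$. By \eqref{eq:A}, the iterates of \textsc{Prox} converge to $p$ and satisfy
\[
\|p^{5+i}-p^{4+i}\|\le5\cdot4^{-5-i}\|p^0-p\|.
\]
The mean of $\hat p$ is a telescoping sum equal to $p$. Its variance is at most
\[
\sum_{i\ge1}2^i\|p^{5+i}-p^{4+i}\|^2\le4\cdot16^{-5}\|p^0-p\|^2 .
\]
The same holds for $\hat q$. With \eqref{eq:linear}, this proves unbiasedness.

By \eqref{eq:linear}, the initial errors are $\frac12w+(u-y_0)$ and $\frac12w+2(u-y_0)$. Their squared norms are at most $5R^2$, where $R^2=\|w\|^2+\|u-y_0\|^2$. Since $\hat p$ and $\hat q$ are independent, the variances of $\hat w$ and $\hat u$ add up to at most
\[
(17+5)\cdot20\cdot16^{-5}R^2\le R^2/640 .
\]
Finally, Jensen's inequality and $\lambda_0\theta_0=1/4$ give $\E R^2\le\E[\|\hat w\|^2+\|e_0\|^2]\le4\E\cD$.
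\end{proof}

\begin{proposition}\label{pro:energy}
In every iteration,
\begin{align}
\E\cE^+&\le\cE-\tfrac1{160}\E\cD,\label{eq:decrease}\\
\cE&\le9\,\E\|\hat u\|^2+\E\cD/\theta_m.\label{eq:size}
\end{align}
\end{proposition}
\begin{proof}
Let $\psi(t)=\Psi(x-t\eta\sum_j\lambda_jv_j,\,y)$. Its derivative grows at most linearly, so integration by parts gives $\E\psi(\tau)-\psi(0)=\E\psi'(\tau)$. Since $\hat w$ is unbiased, this reads
\[
\E\Psi(z,y)=\Psi(x,y)-\eta\sum_j\lambda_j\E\ip{\hat w}{v_j}.
\]
Define the intermediate energy $\cE':=\Psi(z,y)+\sum_j\frac{\lambda_j}2(\|y_j\|^2+\eta\|s_j\|^2)$. Expanding $\|s_j\|^2$, we obtain
\begin{equation}\label{eq:mid}
\E\cE'=\cE+\tfrac\eta2\E\|\hat w\|^2 .
\end{equation}

Now apply \eqref{eq:smooth} at $(z,y)$ with $a=-\eta\hat w$ and $b=\sum_j\lambda_j\theta_je_j$. We have $\|b\|^2\le\sum_j\lambda_j\theta_j^2\|e_j\|^2$, $y_j^+=y_j+\theta_je_j$ and $\|v_j^+\|^2\le(1-\theta_j)\|s_j\|^2$. Therefore
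\[
\cE^+-\cE'\le-\eta\ip{w}{\hat w}+5\eta^2\|\hat w\|^2+\sum_j\lambda_j\theta_j\Big[-\ip{u-y_j}{e_j}+\tfrac32\theta_j\|e_j\|^2-\tfrac\eta2\|s_j\|^2\Big].
\]
By unbiasedness,
\[
\E\ip{w}{\hat w}=\E\|\hat w\|^2-\E\|\hat w-w\|^2,\qquad \E\ip{u-y_j}{e_j}=\E\|e_j\|^2-\E\|\hat u-u\|^2 .
\]
Adding \eqref{eq:mid} and using $\eta=1/20$ and $\theta_j\le1/2$, we get
\[
\E\cE^+-\cE\le-\tfrac1{80}\E\|\hat w\|^2-\sum_j\lambda_j\theta_j\E\Big[\tfrac14\|e_j\|^2+\tfrac1{40}\|s_j\|^2\Big]+\nu^2\le-\tfrac1{80}\E\cD+\nu^2 .
\]
Lemma~\ref{lem:noise} now gives \eqref{eq:decrease}.

For \eqref{eq:size}, note that $\cE\le\E\cE'$ by \eqref{eq:mid}. By \eqref{eq:sandwich} and Jensen's inequality, $\E\Psi(z,y)\le\E[\frac12\|\hat w\|^2+8\|\hat u\|^2]$. Also $\frac12\|y_j\|^2\le\|\hat u\|^2+\|e_j\|^2$. The claim follows because $\theta_j\ge\theta_m$ for all $j$.
\end{proof}

The next lemma is the source of the acceleration. It splits $\hat u$ into dyadic frequency bands and sums each band by parts against the momentum buffer of the same scale. Put $y_{m+1}:=0$ and $e_{m+1}:=\hat u$, and define
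\[
d_j:=y_j-y_{j+1}=e_{j+1}-e_j,\qquad \cC:=\sum_j\ip{v_j}{Pd_j}.
\]

\begin{lemma}\label{lem:corr}
For every matrix $P$ with $\|P\|\le1$ and every outcome of the iteration, we have $|\cC|\le40m\,\cE$ and
\begin{equation}\label{eq:parts}
\ip{\hat w}{P\hat u}\le\cC^+-\cC+6m\,\cD+\theta_m\|\hat u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The inequality $ab\le a^2/4+b^2$ gives $|\cC|\le\sum_j(\frac12\|v_j\|^2+2\|y_j\|^2)$. Since $\Psi\ge0$ and $\lambda_j\ge1/(2m)$, this is at most $40m\,\cE$.

We have $\hat u=e_0+\sum_jd_j$, $\hat w=s_j-v_j$ and $v_j^+=(1-\theta_j)s_j$. Hence, for each $j$,
\[
\ip{\hat w}{Pd_j}=\ip{v_j^+}{Pd_j^+}-\ip{v_j}{Pd_j}+\big\langle s_j,\,P\big[\theta_jd_j-(1-\theta_j)(d_j^+-d_j)\big]\big\rangle .
\]
The increment $d_j^+-d_j$ equals $\theta_je_j-\theta_{j+1}e_{j+1}$ if $j<m$, and $\theta_me_m$ if $j=m$. So the last inner product is at most
\[
2\theta_j\|s_j\|\big(\|e_j\|+\|e_{j+1}\|\big)\le\theta_j\big(2\|s_j\|^2+\|e_j\|^2+\|e_{j+1}\|^2\big).
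\]
In addition, $\ip{\hat w}{Pe_0}\le\frac12\|\hat w\|^2+\theta_0\|e_0\|^2$. We add these bounds and use $\theta_{j-1}=2\theta_j$:
\[
\ip{\hat w}{P\hat u}\le\cC^+-\cC+\tfrac12\|\hat w\|^2+3\sum_j\theta_j\big(\|s_j\|^2+\|e_j\|^2\big)+\theta_m\|\hat u\|^2 .
\]
This implies \eqref{eq:parts}, because $\lambda_j\ge1/(2m)$.
\end{proof}

We now combine the two parts and return to general $l$.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth, satisfy \eqref{eq:P}, and have lower curvature constant $l\in[\mu,L]$. Let $m=\lceil\log_2(2l/\mu)\rceil$. Then Algorithm~\ref{alg:msm} with $N\ge1$ uses $\cO(1)N\sqrt{L/l}$ gradient evaluations in expectation, and
\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat x)\|^2\le31\exp\Big(-\frac{N}{5\cdot10^4\,m2^m}\Big)\|\nabla f(x_0)\|^2 .
\end{equation}
In particular, a run with $N=N_m:=4\cdot10^5\,m2^m$ halves the gradient norm with probability at least $9/10$. Repeat such runs, moving to the output only when the gradient norm has been halved. This reaches \eqref{eq:problem} almost surely, and the expected number of gradient evaluations is at most
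\[
\cO(1)\,\frac{\sqrt{Ll}}{\mu}\,\log\frac{2l}{\mu}\,\log\frac{2g_0}{\eps}.
\]
\end{theorem}
\begin{proof}
The statement is invariant under scaling of $f$, so let $l=1$. Then $2\theta_m\le\min\{\mu,1/2\}$. By \eqref{eq:corr} and unbiasedness,
\begin{align*}
\E\ip{\hat w}{P\hat u}&=\E\ip{w}{Pu}+\E\ip{\hat w-w}{P(\hat u-u)}\\
&\ge2\theta_m\big(\E\|\hat u\|^2-\nu^2\big)-\tfrac12\nu^2\ \ge\ 2\theta_m\E\|\hat u\|^2-\nu^2 .
\end{align*}
Together with \eqref{eq:parts} and Lemma~\ref{lem:noise}, this gives
\begin{equation}\label{eq:gain}
\E\cC^+-\cC\ge\theta_m\E\|\hat u\|^2-7m\,\E\cD .
\end{equation}
Let $\alpha=1/(2240m)$ and $\cL:=\cE-\alpha\cC$. Lemma~\ref{lem:corr} gives $|\cL-\cE|\le\cE/56$. By \eqref{eq:decrease}, \eqref{eq:gain} and \eqref{eq:size},
\[
\cL-\E\cL^+\ge\tfrac1{320}\E\cD+\alpha\theta_m\E\|\hat u\|^2\ge\frac{\alpha\theta_m}{9}\,\cE\ge\frac{\alpha\theta_m}{10}\,\cL\ge\frac{\cL}{5\cdot10^4\,m2^m}.
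\]
At the start, $\cL=\Psi(x_0,0)\le g_0^2$ by \eqref{eq:sandwich}.

At the final state, let $p$ minimize $F_2(\cdot\,;x,y)$. We have $\nabla f(\hat x)=\nabla F_2(\hat x)+y+4(x-\hat x)$, so \eqref{eq:A} gives $\|\nabla f(\hat x)\|\le\frac{21}4\|x-p\|+\|y\|$. The Cauchy--Schwarz inequality, \eqref{eq:sandwich} and $\|y\|^2\le\sum_j\lambda_j\|y_j\|^2$ now yield
\[
\|\nabla f(\hat x)\|^2\le30\big(\Psi(x,y)+\tfrac12\|y\|^2\big)\le30\,\cE\le31\,\cL .
\]
This proves \eqref{eq:rate}.

For $N=N_m$, Markov's inequality bounds the probability of failure by $124e^{-8}<1/10$. Given the past, each run costs $\cO(1)m2^m\sqrt{L/l}=\cO(1)B$ in expectation. The expected number of runs is at most $\frac{10}9\lceil\log_2(g_0/\eps)\rceil$.
\end{proof}

Two comments clarify the hypotheses. First, suppose that \eqref{eq:P} is weakened to the nondegeneracy condition $\|\nabla f(p)-\nabla f(q)\|\ge\mu\|p-q\|$. Then $\|u\|\le2^m\|w\|$, so \eqref{eq:size} and Lemma~\ref{lem:noise} give $\cE\le\cO(1)4^m\E\cD$. By \eqref{eq:decrease}, the method still converges linearly, with $\cO(1)(l/\mu)^2$ iterations per halving. Linear convergence in this setting is due to \cite{SZZ1,SZZ2}. The content of Theorem~\ref{thm:main} is the removal of the square under \eqref{eq:P}.

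Second, it is essential that the operator is a gradient. Call a method a \emph{linear-span method} if each query point and the output lie in $x_0$ plus the span of the gradients seen so far. The coefficients may be adaptive and random. Algorithm~\ref{alg:msm} is such a method when $\cA$ is built from accelerated gradient steps. Now let $S$ be the cyclic shift of the coordinates and let $b$ be the first coordinate vector. The map $x\mapsto Sx-b$ satisfies \eqref{eq:P} with $P=S$ and $L=\mu=1$. Yet a linear-span method started at $0$ cannot bring its norm below $1$ in fewer than $n$ evaluations.

For comparison with Theorem~\ref{thm:main}, we record the classical lower bound for quadratics.

\begin{proposition}\label{pro:lower}
Let $2\mu\le l\le L$ and $N\ge1$. There is an $L$-smooth, $(\mu,\mu)$-convex--concave quadratic with lower curvature constant $l$ such that every linear-span method, started at $0$ and using $N$ evaluations, has $\|\nabla f(\hat x)\|\ge e^{-5N\mu/\sqrt{Ll}}\|\nabla f(0)\|$.
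\end{proposition}
\begin{proof}
Let $\Sigma=[-l,-\mu]\cup[\mu,L]$. The Bernstein--Walsh inequality says that $|r(0)|\le e^{N\Gamma}\max_\Sigma|r|$ for every polynomial $r$ of degree at most $N$. Here $\Gamma$ is the value at $0$ of the Green function of $\mathbb C\setminus\Sigma$ with pole at infinity. For some $t_0\in(-\mu,\mu)$, it is given by the standard formula (see \cite{Fischer})
\[
\Gamma=\int_{-\mu}^0\frac{(t_0-t)\,dt}{\sqrt{(l+t)(L-t)(\mu^2-t^2)}}\le\frac{2\mu}{\sqrt{Ll/2}}\cdot\frac\pi2\le\frac{5\mu}{\sqrt{Ll}} .
\]
By the minimax theorem, some probability measure $\omega$ on $\Sigma$ satisfies $\int r^2d\omega\ge e^{-2N\Gamma}$ for all such $r$ with $r(0)=1$. Only $2N$ moments of $\omega$ matter, so by Carath\'eodory's theorem we may assume that it has finitely many atoms $t_i$, with masses $\omega_i$.

Let $f(x)=\sum_i(\frac12t_ix_i^2+\sqrt{\omega_i}\,x_i)$. By induction on the number of evaluations, $\nabla f(\hat x)=(r(t_i)\sqrt{\omega_i})_i$ for a polynomial $r$ of degree at most $N$ with $r(0)=1$. Since $\|\nabla f(0)\|=1$, the claim follows.
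\end{proof}

\section{Parameter-free algorithm for strongly convex--concave problems}\label{sec:pf}

Algorithm~\ref{alg:msm} never uses $P$, but it does use $L$, $l$ and $\mu$. We remove them by the guess-and-check principle of \cite{LOZ}. A correct guess can now fail by chance, so one failure is not a reason to discard it. We keep a guess until it has failed more often than it has succeeded.

\begin{algorithm}[ht]
\caption{A parameter-free multiscale momentum method}\label{alg:pf}
\begin{algorithmic}
\Require Initial point $x_0$ and accuracy $\eps$.
\State Choose any $z_0\ne x_0$. Set $L_0=\|\nabla f(x_0)-\nabla f(z_0)\|/\|x_0-z_0\|$ and $x=x_0$.
\For{stage $t=1,2,\dots$}
\For{all integers $0\le i\le2t$, $k\ge0$, $m\ge1$ with $m2^{m+k}\le2^t$}
\State Set $\tilde L=2^iL_0$, $\tilde l=4^{-k}\tilde L$ and $\mathrm{score}=0$.
\While{$\mathrm{score}\ge0$}
\State Set $\hat x=\mathrm{MSM}(f,x,\tilde L,\tilde l,m,N_m)$. If $\|\nabla f(\hat x)\|\le\eps$, \textbf{return} $\hat x$.
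\State If $\|\nabla f(\hat x)\|\le\|\nabla f(x)\|/2$, set $x=\hat x$ and add $1$ to the score.
\State Otherwise subtract $1$ from the score.
\EndWhile
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pf}
Under the assumptions on $f$ in Theorem~\ref{thm:main}, Algorithm~\ref{alg:pf} almost surely returns a point satisfying \eqref{eq:problem}. Its expected number of gradient evaluations is at most
\[
\cO(1)\,\frac{\sqrt{Ll}}{\mu}\,\log\frac{2l}{\mu}\,\Big(\log\frac{2g_0}{\eps}+\log^2\frac{2L}{\mu}\Big).
\]
\end{theorem}
\begin{proof}
Give a run with guess $(i,k,m)$ the weight $m2^{m+k}$. Given the past, its expected cost is $\cO(1)$ times its weight, whether or not the guess is correct. The weights of the guesses in stage $t$ add up to at most $(2t+1)t\,2^{t+1}$. A guess with $a$ successes is run at most $2a+1$ times, and there are at most $T=\lceil\log_2(g_0/\eps)\rceil$ successes in all. Hence the runs of stage $t$ have total weight $\cO(1)2^t(t^2+T)$.

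Condition \eqref{eq:P} implies $\mu\le L_0\le L$. Choose $i\ge0$ with $\tilde L\in[L,2L)$, then $k\ge0$ with $\tilde l\in[l,4l)$, and then $m=\lceil\log_2(2\tilde l/\mu)\rceil$. Let $t^*$ be the least $t$ with $m2^{m+k}\le2^t$. Then $2^{t^*}=\cO(1)B$ and $t^*=\cO(1)\log(2L/\mu)$. Since $2^i\le\tilde L/\mu\le2^{2k+m}\le2^{2t^*}$, this guess belongs to every stage $t\ge t^*$.

By Theorem~\ref{thm:main}, each run with this guess succeeds with conditional probability at least $9/10$. While the guess is in use, $9^{-\mathrm{score}}$ is therefore a nonnegative supermartingale started at $1$. It reaches $9$ with probability at most $1/9$. Thus stage $t^*+j$ is entered with probability at most $9^{-j}$. Summing over the stages, the expected total weight is $\cO(1)2^{t^*}((t^*)^2+T)$.
\end{proof}

The accuracy $\eps$ enters Algorithm~\ref{alg:pf} only through the stopping test.

\section{Minimizing gradient for problems with unequal moduli}\label{sec:unequal}

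Let $f$ be $L$-smooth and $(\mu_+,\mu_-)$-convex--concave, with $\mu_+\le\mu_-$ and $\mu_->0$. The opposite ordering is handled by passing to $-f$. In this section the constants are known, while the splitting remains unknown.

Set $c=\mu_-/2$ and
\[
H_x(p):=f(p)+\frac c2\|p-x\|^2 .
\]
The added term has the wrong sign on $E_-$, but it is too weak to destroy concavity there. Indeed, $H_x$ is $(c,c)$-convex--concave. It therefore has a unique stationary point $p(x)$, and
\begin{equation}\label{eq:eb}
c\|p-p(x)\|\le\|\nabla H_x(p)\|\qquad\text{for all }p .
\end{equation}
Theorem~\ref{thm:main} lets us approximate $p(x)$ without the splitting. The wrong sign is in fact useful, because it makes the resulting envelope convex.

\begin{lemma}\label{lem:env}
The function $\varphi(x):=H_x(p(x))$ is $\mu_-$-smooth and $(\mu_+/3)$-strongly convex. Its gradient is $\nabla\varphi(x)=c(x-p(x))=\nabla f(p(x))$.
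\end{lemma}
\begin{proof}
We have $\nabla H_x(p(x'))=c(x'-x)$, so $p(\cdot)$ is $1$-Lipschitz by \eqref{eq:eb}. Since $p(x')$ is stationary for $H_{x'}$, it follows that $\varphi(x')=H_{x'}(p(x))+O(\|x'-x\|^2)$. This gives the formula for $\nabla\varphi$, which is then $2c$-Lipschitz.

Write $p_\pm=\Pi_\pm p$ and $x_\pm=\Pi_\pm x$. The stationary point is a saddle point, so $\varphi(x)=\min_{p_+}\max_{p_-}H_x(p)$. Let $\sigma=\mu_+/3$. Since $\mu_+\le2c$, we have $\sigma\le c$ and $\sigma\le\mu_+c/(\mu_++c)$. The quadratic form
\[
\mu_+\|p_+\|^2+c\|p_+-x_+\|^2+c\|x_-\|^2-\sigma\|x\|^2
\]
is therefore nonnegative. Hence, for each fixed $p_-$, the function $H_x(p)-\frac\sigma2\|x\|^2$ is jointly convex in $(p_+,x)$. Maximizing over $p_-$ and then minimizing over $p_+$ preserves convexity.
\end{proof}

\begin{theorem}\label{thm:unequal}
Let $f$ be as above. A point satisfying \eqref{eq:problem} can be found without the splitting, with the following expected numbers of gradient evaluations.
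\begin{enumerate}
\item[a)] If $\mu_+>0$, the number is at most
\[
\cO(1)\frac{L}{\sqrt{\mu_+\mu_-}}\log^3\frac{2Lg_0}{\mu_+\eps}.
\]
\item[b)] If $\mu_+=0$, a stationary point $x^*$ lies within a known distance $D$ of $x_0$, and $\eps\le\mu_-D$, the number is at most
\[
\cO(1)\,L\sqrt{\frac{D}{\mu_-\eps}}\,\log^3\frac{2LD}{\eps}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
a) Let $\sigma=\mu_+/3$, $\beta=\sqrt{\sigma/\mu_-}$ and $\delta=\beta^2\eps/12$. Given $x$, apply Theorem~\ref{thm:main} to $H_x$, starting at $x$, to find $\hat p(x)$ with $\|\nabla H_x(\hat p(x))\|\le\delta$. By \eqref{eq:eb}, the vector $\hat g(x)=c(x-\hat p(x))$ is within $\delta$ of $\nabla\varphi(x)$. Starting from $z_0=x_0$, run Nesterov's method
\[
x_k=z_{k-1}-\frac{\hat g(z_{k-1})}{\mu_-},\qquad z_k=x_k+\frac{1-\beta}{1+\beta}(x_k-x_{k-1}).
\]
For a $\sigma$-strongly convex and $\mu_-$-smooth function, and for arbitrary gradient errors of norm at most $\delta$, \cite[Proposition~4]{SLB} gives
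\[
\sqrt{\varphi(x_k)-\varphi^*}\le(1-\beta)^{k/2}\sqrt{2(\varphi(x_0)-\varphi^*)}+\delta\sqrt{2/\sigma}\sum_{i=1}^k(1-\beta)^{(k-i)/2},
\]
where $\varphi^*=\min\varphi$. By \eqref{eq:eb} with $p=x=x_0$, we have $\|\nabla\varphi(x_0)\|\le g_0$, and so $2(\varphi(x_0)-\varphi^*)\le g_0^2/\sigma$. The sum is at most $2/\beta$. Hence
\begin{equation}\label{eq:outer}
\sqrt{\sigma(\varphi(x_k)-\varphi^*)}\le(1-\beta)^{k/2}g_0+\beta\eps/4 .
\end{equation}
For $K=\lceil(2/\beta)\ln(4g_0/(\beta\eps))\rceil$ the right side is at most $\beta\eps/2$. Smoothness then gives $\|\nabla\varphi(x_K)\|\le\eps/\sqrt2$. The output $\hat x=\hat p(x_K)$ satisfies
\[
\|\nabla f(\hat x)\|=\|\nabla H_{x_K}(\hat x)+\hat g(x_K)\|\le2\delta+\eps/\sqrt2\le\eps .
\]

It remains to bound the cost. The minimizer $x^*$ of $\varphi$ satisfies $p(x^*)=x^*$ and $\nabla f(x^*)=0$. By \eqref{eq:outer}, every $x_k$ is within $3g_0/\sigma$ of $x^*$, and every $z_k$ is within $9g_0/\sigma$. Each inner problem thus starts with gradient norm at most $9Lg_0/\sigma$. With $\Lambda=\log(2Lg_0/(\mu_+\eps))$, its expected cost is $\cO(1)(L/\mu_-)\Lambda^2$. There are $K+1=\cO(1)\Lambda/\beta$ inner problems.

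b) Let $\kappa=\eps/(4D)\le\mu_-/4$. The function $\tilde f=f+\frac\kappa2\|\cdot-x_0\|^2$ is $2L$-smooth and $(\kappa,\mu_-/2)$-convex--concave. By part a), we can find $\hat x$ with $\|\nabla\tilde f(\hat x)\|\le\kappa D$ at the stated cost, since $g_0\le LD$. We also have $\|\nabla\tilde f(x^*)\|\le\kappa D$, so strong monotonicity gives $\|\hat x-x^*\|\le2D$. Therefore $\|\nabla f(\hat x)\|\le\kappa D+\kappa\|\hat x-x_0\|\le\eps$.
\end{proof}

Up to logarithmic factors, part a) matches the lower bound of \cite{ZHZ}, which is proved for methods that are given the splitting.

\section{Minimizing gradient for convex--concave problems}\label{sec:cc}

Now let $f$ be $L$-smooth and $(0,0)$-convex--concave, with a stationary point $x^*$ and $D=\|x_0-x^*\|$. The usual regularizer is a multiple of $\ip{J(x-x_0)}{x-x_0}$, which we cannot form. Descent on a gap function also fails, because $f$ may be affine on a large region, where the gradient norm is constant.

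We use a pair of points $x\pm u$ that may move far apart. For $Z=(x,\sqrt3\,u)\in\R^{2n}$ define
\[
g=\frac{\nabla f(x+u)+\nabla f(x-u)}2,\qquad w=\frac{\nabla f(x+u)-\nabla f(x-u)}2,\qquad G(Z)=(\sqrt3\,w,\,-g).
\]
The map $(x,u)\mapsto(g,w)$ is $L$-Lipschitz, so $G$ is $2L$-Lipschitz. Let $Z^*=(x^*,0)$. The next lemma says that $G$ is monotone towards $Z^*$, up to an unknown rotation by $60$ degrees.

\begin{lemma}\label{lem:rot}
There is an orthogonal matrix $R$ with eigenvalues $e^{\pm i\pi/3}$ such that $\ip{G(Z)}{R(Z-Z^*)}\ge0$ for all $Z$.
\end{lemma}
\begin{proof}
Translate so that $x^*=0$. Given $p$ and $q$, consider the point $p+\Pi_+(q-p)=q+\Pi_-(p-q)$. Bound its value from below by convexity at $p$ and from above by concavity at $q$. This gives
\[
f(p)-f(q)\le\ip{\nabla f(p)}{\Pi_+(p-q)}+\ip{\nabla f(q)}{\Pi_-(p-q)}.
\]
Add this inequality for the ordered pairs $(p,0)$, $(0,q)$ and $(q,p)$. With $a=\nabla f(p)$, $b=\nabla f(q)$ and $\Pi_\pm=(I\pm J)/2$, we obtain
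\[
0\le\ip{a}{q}-\ip{b}{p}+\ip{a}{Jp}+\ip{b}{Jq}+\ip{a-b}{J(p-q)}.
\]
For $p=x+u$ and $q=x-u$ this becomes
\[
0\le\ip{w}{x}-\ip{g}{u}+\ip{g}{Jx}+3\ip{w}{Ju}=\tfrac1{\sqrt3}\ip{G(Z)}{Z}+\ip{G(Z)}{KZ},
\]
where $K(Z_1,Z_2)=(JZ_2,-JZ_1)$. The matrix $K$ is skew-symmetric and $K^2=-I$. Hence $R=\frac12I+\frac{\sqrt3}2K$ has the required properties.
\end{proof}

A gradient method sums past values of $G$, which shifts their phase by up to $90$ degrees. That leaves no room for the rotation. Summation of fractional order $1/3$ shifts the phase by at most $30$ degrees, which does. For a horizon $N\ge2$, put $\rho=1-1/N$ and
\[
c_j=\rho^j\prod_{i=1}^j\Big(1-\frac2{3i}\Big),\qquad\text{so that}\qquad\sum_{j\ge0}c_j\zeta^j=(1-\rho\zeta)^{-1/3}.
\]

\begin{algorithm}[ht]
\caption{A fractional extragradient method}\label{alg:frac}
\begin{algorithmic}
\Require Initial point $x_0$, constant $L$ and horizon $N\ge2$.
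\State Set $h=1/(36L)$ and $Z_0=(x_0,0)$.
\For{$t=1,\dots,N$}
\State Set $\bar Z_t=Z_0-h\sum_{s=1}^{t-1}c_{t-s}G_s$, \ $Z_t=\bar Z_t-2h\,G(\bar Z_t)$ \ and \ $G_t=G(Z_t)$.
\EndFor
\State Choose $t$ with the smallest $\|G_t\|$, write $Z_t=(x,\sqrt3\,u)$, and output $\hat x=x+u$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pos}
Let $R$ be as in Lemma~\ref{lem:rot}. For any $G_1,\dots,G_N\in\R^{2n}$ with sum $S$,
\[
Q:=\sum_{1\le s\le t\le N}c_{t-s}\ip{G_t}{RG_s}\ge\tfrac19N^{-2/3}\|S\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\hat G(\omega)=\sum_tG_te^{it\omega}$, and write $1-\rho e^{i\omega}=re^{i\psi}$ with $|\psi|<\pi/2$. Note that $r\ge r\cos\psi\ge1/N$. Parseval's identity and a unitary diagonalization of $R$ give
\[
Q\ge\frac1{2\pi}\int_{-\pi}^{\pi}r^{-1/3}\cos\Big(\frac{\pi+|\psi|}3\Big)\|\hat G(\omega)\|^2\,d\omega .
\]
The cosine equals $\sin(\frac13(\frac\pi2-|\psi|))$, which is at least $\frac13\cos\psi\ge1/(3Nr)$. The weight in the integral is thus at least $r^{-4/3}/(3N)\ge\frac13N^{-5/3}r^{-2}$.

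Let $A_0=0$ and $A_t=\rho A_{t-1}+G_t$, with $G_t=0$ for $t>N$. This sequence has transform $\hat G(\omega)/(1-\rho e^{i\omega})$. By Parseval's identity again,
\[
Q\ge\tfrac13N^{-5/3}\sum_{t\ge1}\|A_t\|^2\ge\tfrac13N^{-5/3}\Big(\frac N2\|A_N\|^2+\sum_{t<N}\|A_t\|^2\Big).
\]
Finally, $S=A_N+\frac1N\sum_{t<N}A_t$. By the Cauchy--Schwarz inequality, the last bracket is at least $\frac N3\|S\|^2$.
\end{proof}

\begin{theorem}\label{thm:cc}
Algorithm~\ref{alg:frac} uses $4N$ gradient evaluations and outputs a point with
\[
\|\nabla f(\hat x)\|\le125\,LD\,N^{-1/6}.
\]
Hence $\cO(1)(LD/\eps)^6$ evaluations suffice for \eqref{eq:problem}.
\end{theorem}
\begin{proof}
By the Lipschitz property, $\|G_t-G(\bar Z_t)\|\le4hL\|G(\bar Z_t)\|=\frac19\|G(\bar Z_t)\|$. It follows that $\|G_t-G(\bar Z_t)\|\le\frac18\|G_t\|$. Since $c_0=1$, we can write
\[
Z_t=Z_0-hG_t-h\sum_{s\le t}c_{t-s}G_s+\xi_t,\qquad\|\xi_t\|\le\tfrac h4\|G_t\| .
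\]
Apply Lemma~\ref{lem:rot} at each $Z_t$ and sum. We have $\ip{G_t}{RG_t}=\frac12\|G_t\|^2$ and $\|Z_0-Z^*\|=D$. With Lemma~\ref{lem:pos}, we get
\[
\frac h4\sum_{t=1}^N\|G_t\|^2\le D\|S\|-hQ\le D\|S\|-\frac h9N^{-2/3}\|S\|^2\le\frac{9D^2N^{2/3}}{4h}.
\]
Therefore $\min_t\|G_t\|\le108\,LDN^{-1/6}$. At the chosen index, $\|\nabla f(\hat x)\|=\|g+w\|\le\sqrt{4/3}\,\|G_t\|$.
\end{proof}

The method does not use $D$. Doubling $N$ until \eqref{eq:problem} holds preserves the bound.

\section{Concluding remarks}\label{sec:end}

A gradient method does not need to be told which directions of a saddle problem are convex and which are concave. If one side is strongly curved, withholding this information costs only logarithmic factors. If neither is, the problem can still be solved with polynomially many evaluations, independently of the dimension.

Three questions are left unanswered. First, we do not know whether the factor $\log(2l/\mu)$ between Theorem~\ref{thm:main} and Proposition~\ref{pro:lower} is necessary. In our analysis it appears because the dyadic scales share a total weight of one. Second, the exponent in Theorem~\ref{thm:cc} is far from the exponent $1$ that is optimal with a known splitting. We have no lower bound that separates the two settings. Third, our acceleration requires one matrix $P$ for all pairs of points. It would be interesting to find the optimal randomized complexity on the whole uniformly nondegenerate class of \cite{SZZ1}.

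\end{document}
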